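# The Price of Unequal Scales for Basin Hopping and Local Optima Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Addis, Locatelli and Schoen observed that monotonic basin hopping fails on the Rastrigin function when about half of the variables are scaled by 2, whereas their local optima smoothing procedure often succeeds. We prove an asymptotic counterpart of this observation, for ideal local searches and dimension $n\to\infty$.

Let at least a third of the variables be unscaled, at least a third be scaled by a fixed factor $\kappa\ge1.03$, and the other scales lie in between. With its best radius, basin hopping needs $n^{\theta\kappa^2+o(1)}$ local searches, where $\theta=0.960\ldots$ is explicit. For a fixed radius, the lower bound holds under every acceptance rule. The smoothing procedure needs at most $n^{13/4+\varepsilon}$ local searches for every fixed $\kappa$ and $\varepsilon>0$, given suitable parameters and natural conventions for ties, records and the boundary. On the original test function the two exponents are $3.84\ldots$ and at most $3.25+\varepsilon$.

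**Keywords:** global optimization, local search, basin-hopping, smoothing transformation, lower bounds, Rastrigin function

## 1 Introduction: basin hopping, smoothing and unequal scales

Consider the minimization of a multimodal function $f$ over a box $S\subset\mathbb R^n$ with the help of a local search $\mathcal{LS}$. A two-phase method observes the step function
$$L(x)=f(\mathcal{LS}(x)),$$
and its cost is the number of local searches made before the global minimizer is seen.

Monotonic basin hopping, or MBH [Wales and Doye, 1997, Leary, 2000], samples $L$ uniformly in a ball of radius $r$ around the best local minimizer found so far. Local optima smoothing [Addis et al., 2003] does the same until $K$ samples $y_1,\dots,y_K$ have brought no improvement. It then moves the center to the minimizer, over the ball, of
$$\hat L(x)=\frac{\sum_k L(y_k)\exp(-\|y_k-x\|^2/2\sigma^2)}{\sum_k\exp(-\|y_k-x\|^2/2\sigma^2)}.\tag{1}$$

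The theory in [Addis et al., 2003] concerns exact smoothing in one variable. Its most striking experiment concerns a Rastrigin function in which alternate blocks of ten variables are multiplied by 2. There MBH never succeeded, at any radius tried, while smoothing succeeded in up to 57% of the runs for $n=20$. This leaves open whether better tuning could repair MBH, and whether the advantage of smoothing is more than a constant factor.

Later work includes a trust-region version of the procedure [Addis and Leyffer, 2006] and guarantees for a multi-sample extension of basin hopping [Lauga et al., 2026]. We know of no earlier bound that answers either question.

Several of the ideas involved have antecedents. Basin hopping with and without recentering at local minimizers was compared experimentally in [White and Mayne, 1998]. Stagnation on plateaus that are wide relative to the mutation is familiar in mixed-integer evolution strategies [Hansen, 2011]. The benefit of walking randomly on plateaus was proved for discrete problems in [Jansen and Wegener, 2001].

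In this paper we show that the exponent of MBH is quadratic in the ratio of the scales (Theorems 1 and 2). We then show that, with suitable parameters and the conventions of Section 3, smoothing has an exponent bounded independently of that ratio (Theorem 3). The reason is that the sampling noise in (1) makes the center diffuse across a basin, while the uphill walls of the basin repel it.

## 2 The exponent of basin hopping

### 2.1 Theoretical framework

Let $h(t)=t^2+10-10\cos 2\pi t$ and
$$f(x)=\sum_{i=1}^n h(\alpha_ix_i),\qquad 1\le\alpha_i\le\kappa,\qquad S=\{x:|\alpha_ix_i|\le s_i\ \ \forall i\},$$
where each $s_i$ is $5.12$ or $10.24$. This includes the scaled test function, with $\kappa=2$, on $[-5.12,5.12]^n$. Samples may fall outside $S$.

The function $h$ is even, with global minimizer $t_0=0$. Its positive critical points are maximizers $b_j=j-\frac12+\lambda_j$ and minimizers $t_j=j-\mu_j$, for $1\le j\le31$. Here $\lambda_j,\mu_j\in(0,\frac14)$ satisfy $\sin2\pi\lambda_j=b_j/(10\pi)$ and $\sin2\pi\mu_j=t_j/(10\pi)$, so they increase with $j$. Consequently, whenever the terms are defined,
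$$t_j-b_j\le t_1-b_1<b_1\le b_{j+1}-t_j,\tag{2}$$
$$h(t_j)-h(t_{j-1})\ge h(t_j)-h(t_j-1)>0.98,\qquad h(t_j)\le j^2.\tag{3}$$
Numerically $b_1=0.50254\ldots$ and $t_1=0.99495\ldots$. We put
$$\theta=\left(\frac{t_1-b_1}{b_1}\right)^2=0.960\ldots$$

The local search is the ideal one: it moves each $\alpha_ix_i$ downhill to a minimizer of $h$. Maximizers are assigned to the side nearer the origin. The *global basin* is thus the box $\{x:|\alpha_ix_i|\le b_1\ \forall i\}$.

Throughout, $\kappa$ and $\varepsilon$ are fixed, $n$ is large, and $c,C$ are positive constants independent of $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *w.h.p.* if its complement has negligible probability. The letter $\xi$ denotes a standard gaussian variable.

**Lemma 1** *Let $Z$ be uniform in the ball of radius $\sqrt n$ in $\mathbb R^n$.*

*(a) $P(Z_i>t)\le e^{-t^2/2}$ for $t\ge0$.*

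*(b) One can write $Z=\rho G$, where $G$ is a standard gaussian vector and $|\rho-1|\le n^{-1/4}$ w.h.p.*

*(c) The density of $m<n$ coordinates of $Z$ is at most $(1-m/n)^{-1/2}$ times the standard gaussian density.*

*(d) W.h.p., a matrix whose rows are $\lceil n^{3/4}\rceil$ independent copies of $Z$ has all its singular values equal to $\sqrt n\,(1+O(n^{-1/8}))$.*

**Proof** The vector $Z/\sqrt n$ is distributed as $n$ coordinates of a uniform unit vector in $\mathbb R^{n+2}$. This gives the standard facts (a) and (b).

For (c) we follow [Diaconis and Freedman, 1987]. The marginal density is
$$\frac{\Gamma(n/2+1)}{(\pi n)^{m/2}\,\Gamma((n-m)/2+1)}\,(1-\|z\|^2/n)_+^{(n-m)/2}.$$
Its ratio to the gaussian density is largest at $\|z\|^2=m$. There it equals $H(\frac n2)/H(\frac{n-m}2)$, where $H(x)=\Gamma(x+1)(e/x)^x$. Since the remainder in Stirling's formula decreases, so does $H(x)/\sqrt x$, and (c) follows.

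For $K\le n$, the singular values of a $K\times n$ gaussian matrix lie within $\sqrt K+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Together with (b) this gives (d). $\square$

### 2.2 Matching lower and upper bounds

By a *hop* of radius $r$ we mean a local search started at a uniform point of the ball of radius $r$ around a local minimizer.

**Theorem 1** *Let at least $n/3$ of the $\alpha_i$ equal $1$ and at least $n/3$ equal $\kappa$, and let $\varepsilon>0$. In each of the following cases, the probability of finding the global minimizer within $n^{\theta\kappa^2-\varepsilon}$ hops tends to zero, uniformly in the radii.*

*(a) The first local search starts at a uniform point of $S$. All hops have the same radius, and each is made from a previously found minimizer selected by an arbitrary rule.*

*(b) MBH starts at a minimizer whose only nonzero coordinate is $x_i=t_1$, with $\alpha_i=1$. The radius of each hop is selected by an arbitrary rule.*

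**Proof** Put $\gamma=\theta\kappa^2$ and fix $\delta\in(0,1)$ with $\delta\gamma<\varepsilon$. For a radius $r$ let $u=b_1\sqrt n/(\kappa r)$. Call $r$ *small* if $u^2\ge2(1-\delta)\log n$, and *large* otherwise.

If $r$ is small, Lemma 1(a) shows that a given coordinate is displaced by at least $t_1-b_1$ with probability at most
$$2e^{-\gamma u^2/2}\le2n^{-(1-\delta)\gamma}.\tag{4}$$

Suppose that $r$ is large. The intersection of translates of two centrally symmetric convex bodies has the largest volume when their centers coincide [Anderson, 1955]. So, whatever the center, a hop reaches the global basin with probability at most
$$P(|Z_j|\le u\text{ for all }j\text{ with }\alpha_j=\kappa).$$
By Lemma 1(b) this is at most $(1-n^{-1+\delta/2})^{n/3}$ plus a negligible term. It is therefore negligible.

In case (a), w.h.p. the first minimizer has a nonzero coordinate $i$ with $\alpha_i=1$. Fix one. The first hop that produces a minimizer with $x_i=0$ must displace this coordinate by at least $t_1-b_1$. A union bound over the hops now settles both small and large radii.

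In case (b), the only better minimizer is the origin. Whether its radius is small or large, each hop succeeds with probability at most the right-hand side of (4). $\square$

The exponent in Theorem 1 is attained.

**Theorem 2** *Let $\theta\kappa^2\ge1$ and $\varepsilon>0$. There is a radius with which MBH, from any starting point in $S$, finds the global minimizer w.h.p. within $n^{\theta\kappa^2+\varepsilon}$ hops.*

**Proof** With $\gamma$ and $u$ as above, take $\delta=\varepsilon/(3\gamma)$ and choose $r$ so that $u^2=2(1+\delta)\log n$. Put $q=n^{-(1+2\delta)\gamma}$, so that $nq\le1$.

Let the current minimizer have $m$ nonzero coordinates. Consider the event that every $\alpha_ix_i$ is displaced by less than $b_1$, and some nonzero one is displaced towards the origin by more than $t_1-b_1$. By (2) and (3), this event lowers the record by at least $0.98$.

Use Lemma 1(b) to replace $Z$ by $G$, tightening the two thresholds by factors $1\mp2n^{-1/4}$. Each coordinate violates the first condition with probability at most $n^{-1-\delta/2}$. Each nonzero coordinate satisfies both conditions with probability at least $q$. By independence, the event has probability at least $mq/4$.

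By (3) the record is at most $1000m$. Each hop therefore multiplies its expectation by at most $1-q/5000$. After $q^{-1}\log^2n\le n^{\gamma+\varepsilon}$ hops the expected record is negligible. Since a nonzero record exceeds $0.98$, Markov's inequality concludes the proof. This last step is the multiplicative drift argument of [Doerr et al., 2012]. $\square$

## 3 One step of the smoothing procedure

We analyze the procedure of [Addis et al., 2003] without its stopping rule and with three conventions:

1. If all sampled values are equal, so that every point minimizes (1), the first sample is taken as the minimizer.
2. The new center is projected onto $S$.
3. A record must improve on the previous one by a fixed tolerance $\tau>0$.

```
Procedure LocSmooth(r, K, σ)
    x = LS(starting point); record = f(x)
    loop
        for k = 1, ..., K
            y_k = uniform point in B(x, r)
            if L(y_k) < record - τ
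                x = LS(y_k); record = f(x); restart loop
        if L(y_1) = ... = L(y_K) then x' = y_1
        else x' = minimizer of (1) over B(x, r)
        x = projection of x' onto S
        if L(x) < record - τ
            x = LS(x); record = f(x)
    end loop
```

Fix $0<\varepsilon\le1/20$ and choose
$$K=\lceil n^{3/4}\rceil,\qquad r=n^{-1/4-2\varepsilon},\qquad\sigma\ge1.\tag{5}$$
The analysis uses the quantities
$$R=\frac{\sqrt n}r=n^{3/4+2\varepsilon},\quad N=n^{1/4-\varepsilon},\quad M=\log n,\quad\eta=n^{-\varepsilon/2},\quad D=\sqrt{\left(\tfrac12+\tfrac{3\varepsilon}4\right)\log n}.$$

We magnify by $R$ and write
$$z=Rx,\qquad Z_k=R(y_k-x),\qquad X=R(x'-x).$$
The $Z_k$ are as in Lemma 1, and $\|X\|\le\sqrt n=o(R)$. Let $Z^i\in\mathbb R^K$ be the vector of their $i$-th coordinates.

The *walls* of coordinate $i$ are those points $\pm Rb_j/\alpha_i$ that lie in its magnified range. There are at most 20 of them. They are at distance at least $cR$ from each other, from the points $\pm Rt_j/\alpha_i$, and from the ends of the range. No sample reaches a maximizer outside the range. A coordinate is *active* if it is within $M$ of a wall, and *free* otherwise.

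Given sample values $\ell_1,\dots,\ell_K$, let $p\in\mathbb R^K$ be the vector of their deviations from their mean. Put $a=p/\|p\|$, or $a=(-1,0,\dots,0)$ if $p=0$. We first show that the step is essentially a normalized gradient estimate, of the kind used in [Salomon, 1998].

**Lemma 2** *W.h.p. the following holds for every choice of sample values. The step $X$ is unique, $\|X\|^2\ge(1-\eta)n$, and*
$$X_i=-(1+O(n^{-1/8}))\langle a,Z^i\rangle+O(n^{-1/8})\qquad\text{for all }i.$$

**Proof** We may assume the conclusion of Lemma 1(d), that all $|Z_{ki}|<M$, and that $\|Z_1\|^2\ge(1-\eta)n$. If $p=0$, then $X=Z_1$ and the claim holds.

Otherwise consider a point $X$ of the magnified ball. The weights
$$\omega_k=\exp\left(-\|Z_k-X\|^2/(2\sigma^2R^2)\right)$$
equal $1+O(r^2)$ and are $O(r^2/\sqrt n)$-Lipschitz in $X$. The gradient of (1) is a positive multiple of
$$g(X)=\sum_k\tilde a_kZ_k,\qquad\tilde a_k=\omega_k\left(a_k-\frac{\sum_l\omega_la_l}{\sum_l\omega_l}\right).$$
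The map $\omega\mapsto\tilde a$ is $O(1)$-Lipschitz from the maximum norm to the Euclidean norm, and it sends $(1,\dots,1)$ to $a$. Hence $\|\tilde a-a\|=O(r^2)$ and $\|g(X)\|=\sqrt n\,(1+O(n^{-1/8}))$.

As the gradient never vanishes, every minimizer satisfies $X=-\sqrt n\,g(X)/\|g(X)\|$. The right-hand side is $O(r^2)$-Lipschitz, so the minimizer is unique. Finally,
$$|\langle\tilde a-a,Z^i\rangle|=O(r^2M\sqrt K)=O(n^{-1/8}).\qquad\square$$

For an active coordinate, $a$ depends on $Z^i$. The next lemma shows that this dependence acts downhill.

**Lemma 3** *Let $G$ be a standard gaussian matrix with $K$ rows and at most $N$ columns. Define $a$ from the values*
$$\ell_k=\sum_j\Delta_j\mathbf 1_{G_{kj}>d_j},\qquad\Delta_j\in[0.98,100],\quad d_j\in\mathbb R.\tag{6}$$
*For a column $G^i$ put $Y=-\langle a,G^i\rangle$. Then:*

*(a) $P(Y>t)\le P(\xi>t)+n^{-1/2}$ for all $t$;*

*(b) $P(Y>t)\le Ce^{-t^2/2}$ for $0<t\le2D$;*

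*(c) $Y\le2M$ w.h.p.;*

*(d) if $|d_i|\le D$, then $Y\le-4M$ w.h.p.*

**Proof** Write $p=p'+p''$, where $p''$ is the centered contribution of column $i$. Put $u=\|p'\|$ and $v=\|p''\|$, and define $a'$ from $p'$ as $a$ is defined from $p$. As $a'$ depends only on the other columns, $\xi=-\langle a',G^i\rangle$ is standard gaussian.

If $v=0$, then $Y=\xi$. If $v>0$, put $\beta=\langle p'',G^i\rangle/v$, so that
$$\|p\|\,Y=u\xi-v\beta.\tag{7}$$
Since $|u-\|p\||\le v$, we have $u\xi-v|\xi|\le\|p\|\xi$. Thus
$$|\xi|<\beta\quad\Longrightarrow\quad p\ne0\ \text{ and }\ Y<\xi.\tag{8}$$

We now bound $\beta$ from below. Let $A=\{k:G_{ki}>d_i\}$ and $m=\min(|A|,K-|A|)$, and let $\bar G$ be the mean of the column. Put $B=\sum_{k\in A}(G_{ki}-\bar G)$. Then $v\beta=\Delta_iB$ and $v\le\Delta_i\sqrt m$.

The set $A$ indexes the largest entries of the column. So $B$ is a concave function of $|A|$ that vanishes at $0$ and $K$. Its maximum $\frac12\sum_k|G_{ki}-\bar G|$ exceeds $K/4$ w.h.p., and then
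$$B\ge m/4.\tag{9}$$
Moreover, w.h.p. $|\bar G|\le M/\sqrt K$, at least $n^{0.1}$ entries exceed $\sqrt{1.2\log n}$, and at least $n^{0.1}$ lie below $-\sqrt{1.2\log n}$. This gives $B\ge m\sqrt{1.1\log n}$ when $m\le n^{0.1}$. Using (9) for larger $m$, we obtain w.h.p.
$$\beta\ge\min\left\{\sqrt{1.1\,m\log n},\ M\right\}\qquad\text{if }m\ge1.\tag{10}$$
We assume (9) and (10) from now on.

(a) By (8) and (10), $Y\le\xi$ unless $|\xi|\ge\sqrt{1.1\log n}$. This exception has probability at most $2n^{-0.55}$.

(b) Suppose that $|\xi|<t$, and note that $t^2\le2.15\log n$. If $m\ne1$, then $Y\le\xi<t$.

If $m=1$, then $\beta\ge0.7t$, and $p''$ is $\pm\Delta_i$ times the centered indicator of a single index $k$. When $u=0$ we have $Y=-\beta<0$. When $u>0$ and $|a'_k|\le\frac12$, we have
$$\|p\|\ge\langle a',p\rangle\ge u-0.6v,$$
and (7) gives $\|p\|Y<t\|p\|$, so $Y<t$.

At most three indices have $|a'_k|>\frac12$. In the remaining case, therefore, $a$ is one of at most six unit vectors determined by the other columns. For each of them the probability of $Y>t$ is at most $e^{-t^2/2}$. Adding $P(|\xi|\ge t)$ proves (b).

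(c) W.h.p. $|\xi|<M$, and then $Y<M$ unless $m<M$. There are at most $e^{M^2}$ sets $A$ with $m<M$. Given the other columns, each of them determines $a$. A union bound contributes $e^{M^2}e^{-2M^2}$, which is negligible.

(d) Here w.h.p. $m\ge cKe^{-D^2/2}/D$, so (9) gives $v\beta\ge cn^{1/2-3\varepsilon/8}/M$. Hoeffding's inequality, applied to each row of (6), shows that w.h.p.
$$u,\ \|p\|\le CM\sqrt{KN}=O(Mn^{1/2-\varepsilon/2}).$$
With $|\xi|<M$, equation (7) yields $Y\le-cn^{\varepsilon/8}/M^2\le-4M$. $\square$

We can now describe the actual step.

**Lemma 4** *Suppose that at most $N$ coordinates of the center are active. After a modification on an event of negligible probability, the step still has norm at most $\sqrt n$ and has the following properties.*

*(a) Its law is invariant under changes of sign of free coordinates. Each free coordinate has $|X_i|\le M$ and $EX_i^2=1+O(\eta)$.*

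*(b) For an active coordinate, the outward displacement $Y=\operatorname{sign}(z_i)X_i$ is at most $3M$, and*
$$EF(Y)\le EF(\xi)+\eta\,(\sup F-\inf F)\tag{11}$$
*for every bounded, continuous, nondecreasing $F$.*

*(c) This displacement satisfies $P(Y>D)\le Ce^{-D^2/2}$ and $P(Y>2D)\le Ce^{-2D^2}$. If the coordinate is within $D$ of a wall, then $Y\le-3M$ w.h.p.*

**Proof** Orient the active coordinates outwards. W.h.p. all $|Z_{ki}|<M$. Up to a common constant, the sample values are then given by (6), with the active columns of $Z$ in place of $G$. We compute the step from these values in all cases.

The values depend only on the active columns. So the law of the step, set to zero when it is not unique, is invariant under orthogonal maps of the free coordinates. By Lemma 2, w.h.p. the active part has squared norm $O(NKM^2)=O(\eta n)$. Hence $EX_i^2=1+O(\eta)$ for each free $i$, and $|X_i|\le M$ w.h.p.

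By Lemma 1(c), the joint density of the active columns is at most
$$(1-N/n)^{-K/2}=1+O(n^{-\varepsilon})$$
times the gaussian density. Lemmas 2 and 3 now give (c), the bound $Y\le3M$ w.h.p., and $P(Y>t)\le P(\xi>t)+\eta/2$ for all $t$.

Finally, replace the step by zero if some free coordinate has $|X_i|>M$ or some active one has $Y>3M$. This event has negligible probability and is invariant under the sign changes in (a). Integrating the last tail bound against $dF$ gives (11). $\square$

## 4 A complexity bound for smoothed local searches

Consider the centers $z(0),z(1),\dots$ generated from a local minimizer in $S$ when both record tests are removed. We use the modified steps of Lemma 4, and stop at the first time $\zeta$ at which more than $N$ coordinates are active. We call this process *the walk*. One-step expectations below are conditional on its past.

Lemma 4 requires that few coordinates be near walls at the same time. We check this by comparison with the heat kernel.

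**Lemma 5** *W.h.p. $\zeta>n^2$.*

**Proof** It suffices to show that $P(\zeta=T)$ is negligible, uniformly in $T\le n^2$. Put
$$T_0=\max\{0,\,T-\lfloor R^2/M^3\rfloor\},\qquad V_t=n^\varepsilon+T-t,\qquad\Lambda=Nn^{-3\varepsilon/4}\ge1.$$
For a wall $b$ let
$$\psi_V(z)=V^{-1/2}\exp\left(-\frac{(z-b-5M\operatorname{sign}b)^2}{2V}\right).$$
The peak is placed outside the wall so that an inward push lowers $\psi_V$. For $T_0\le t\le T$, let $\Psi_t$ be the sum of $\psi_{V_t}(z_i(t))$ over all coordinates and all their walls.

Since $V_t\le2R^2/M^3$, a term is negligible when the coordinate is at distance at least $cR$ from that wall. So $\Psi_{T_0}$ is negligible if $T_0=0$, and otherwise
$$\Psi_{T_0}=O(nM^{3/2}/R)=o(\Lambda).$$
On the other hand, $\zeta=T$ implies $\Psi_T\ge\frac12Nn^{-\varepsilon/2}>\Lambda$. We show that w.h.p. $\Psi_t$ does not exceed $\Lambda$.

Let $t<\min(T,\zeta)$ and $V=V_t$. Projection onto $S$ affects only negligible terms. The terms of a coordinate that is active at a different wall are also negligible, before and after the step. For the other terms we use the identity $E\psi_{V-1}(z+\xi)=\psi_V(z)$. We also use the bounds
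$$|\psi^{(j)}_{V-1}(z+y)|\le C(M/\sqrt V)^j\,\psi_V(z)\qquad(|y|\le3M,\ 0\le j\le3),\tag{12}$$
which hold up to a negligible additive error. Indeed, (12) follows by differentiation when $z$ is within $M\sqrt V$ of the peak, and elsewhere its left-hand side is negligible. We omit negligible errors below.

For a free coordinate, Taylor's formula, (12) and Lemma 4(a) give
$$E\psi_{V-1}(z_i+X_i)\le(1+\delta_V)\,\psi_V(z_i),\qquad\delta_V=C\left(\frac{\eta M^2}V+\frac{M^6}{V^{3/2}}\right).$$

Now let the coordinate be active at $b$, say with $b>0$. Let $\hat y$ be the point of $[-3M,3M]$ nearest to $y$, and put $F(y)=\psi_{V-1}(z_i+\hat y)$. This function is nondecreasing, its oscillation is at most $CM^2\psi_V(z_i)/V$, and the new term is at most $F(Y)$. By (11), $EF(Y)\le(1+\delta_V)\psi_V(z_i)$.

Replacing the active terms by $F(Y)$, we obtain
$$\Psi_{t+1}\le(1+\delta_V)\Psi_t+J_t+Q_t.$$
Here $J_t=\sum\psi'_{V-1}(z_i)X_i$, summed over the free terms. The remainder $Q_t$ has mean zero and satisfies $|Q_t|\le CM^4\Psi_t/V$.

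Given their absolute values, the free $X_i$ have independent symmetric signs. So $J_t$ is subgaussian, with variance parameter at most
$$CM^2\sum\psi'_{V-1}(z_i)^2\le CM^4\Psi_tV^{-3/2}.$$

Stop as soon as $\Psi_t>\Lambda$. Up to then, the terms $\delta_V\Psi_t$ add up to at most $C\Lambda(\eta M^3+M^6n^{-\varepsilon/2})=o(\Lambda)$. The variance parameters of the martingale differences $J_t+Q_t$ add up to at most $CM^8\Lambda^2n^{-\varepsilon/2}$. By the maximal Azuma–Hoeffding inequality, their partial sums reach $\Lambda/2$ with probability at most $\exp(-cn^{\varepsilon/2}/M^8)$, which is negligible. $\square$

**Lemma 6** *W.h.p. the walk enters the global basin within $O(R^2M^4)$ steps.*

**Proof** For a given coordinate let $b=Rb_1/\alpha_i$ be its innermost positive wall. Call the coordinate *outside* if $|z_i|>b+D$. Define $w$ on $[b-3M,12R]$ by
$$w(b-3M)=0,\qquad w'(y)=\exp\left(-\int_{b-3M}^yk(s)\,ds\right),$$
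where $k=1/R+1/M$ within $4M$ of a wall and $k=1/R$ elsewhere. The integral of $k$ is bounded, so $c\le w'\le1$. Almost everywhere $w''\le-c/R$, and $w''\le-c/M$ within $4M$ of a wall.

Give an outside coordinate the charge $w(|z_i|)$, and the other coordinates charge zero. Let $W_t$ be the total charge and $U_t$ the number of outside coordinates. Then
$$U_t\le W_t\le12R\,U_t.\tag{13}$$
Projection onto $S$ cannot increase a charge. For $t<\zeta$ there are three cases.

*Outside and free.* By Lemma 4(a) and $w''\le-c/R$, the expected charge decreases by at least $c/R$.

*Outside and active.* The new charge is at most $w(|z_i|+\hat Y)$, with the truncation used in Lemma 5. By (11), its expectation is at most
$$Ew(|z_i|+\hat\xi)+6M\eta\le w(|z_i|)-c/M+6M\eta\le w(|z_i|)-c/R.$$

*Not outside.* A free coordinate stays in $[-b,b]$. A coordinate within $D$ of a wall moves into $[-b,b]$ w.h.p., by Lemma 4(c). Any other active coordinate leaves $[-b,b]$ with probability at most $Ce^{-D^2/2}$, and becomes outside with probability at most $Ce^{-2D^2}$. A coordinate that becomes outside receives a charge of at most $7M$.

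Our parameters satisfy
$$RMNe^{-2D^2}=Mn^{-\varepsilon/2}\to0,\qquad Ne^{-D^2/2}=n^{-11\varepsilon/8}\to0.$$
By the first limit and (13), whenever $U_t\ge1$,
$$EW_{t+1}\le W_t-\frac cR\,(U_t-o(1))\le\left(1-\frac{c}{24R^2}\right)W_t.$$
Since $W_t\le12Rn$, from any state the walk w.h.p. reaches $U_t=0$ or is stopped within $R^2M^2$ steps. By the second limit, if $U_t=0$ and $t<\zeta$, the next center lies in the global basin with probability $1-o(1)$.

Thus each block of $\lceil R^2M^2\rceil+1$ steps contains either an entrance into the global basin or the time $\zeta$, with conditional probability at least $\frac12$. W.h.p. one of $\lceil M^2\rceil$ consecutive blocks does. These blocks have fewer than $n^2$ steps in total, so Lemma 5 excludes $\zeta$. $\square$

**Theorem 3** *Fix $\kappa\ge1$, $\tau>0$ and $0<\varepsilon\le1/20$. For all scalings $\alpha_i\in[1,\kappa]$ and every starting point in $S$, LocSmooth with the parameters (5) finds the global minimizer w.h.p. within*
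$$O(n^{13/4+4\varepsilon}\log^4n)$$
*local searches.*

**Proof** Initially, and after each record, the center is a local minimizer in $S$. From there the procedure follows the walk until the next record, apart from the modifications in Lemma 4, which have negligible probability.

A local search is run from every center. By Lemma 6, w.h.p. the procedure finds a new record or the global minimizer within $O(R^2M^4)$ iterations. Each iteration costs at most $K+1$ local searches.

By (3) the initial record is at most $100n$, so there are at most $100n/\tau$ further records. A union bound over them gives a total of $O(nKR^2M^4)$ local searches. $\square$

### 4.1 Comments on the results

For the unscaled Rastrigin function, Theorem 2 with $\kappa=\theta^{-1/2}$ shows that MBH needs only $n^{1+o(1)}$ local searches. Doubling half of the variables raises its exponent to $4\theta=3.84\ldots$, and tripling them raises it to $8.64\ldots$. For small $\varepsilon$, the exponent in Theorem 3 is the smaller one as soon as $\kappa\ge1.85$.

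The conventions of Section 3 play different roles. The tolerance serves only to count records. With $\tau=0$ there are at most $(n+1)^{10}$ records, since $L$ takes no more values on $S$, so the exponent is still bounded independently of $\kappa$. The tie rule matters more. With the parameters (5) the first ball lies inside a single basin, and a rule that kept the center in place would never leave it.

The results are asymptotic, and (5) differs from the choices $K\in\{n,2n\}$ and $\sigma=rK^{-1/n}$ used in the experiments of [Addis et al., 2003]. They therefore do not predict the success rates reported there. They are consistent with the fact that, on the scaled function, the best rates occurred at the smallest radii tried.

## 5 Conclusions

On scaled Rastrigin functions with ideal local searches, a radius that crosses the wide basins often enough also disturbs the narrow coordinates. Under the assumptions of Theorems 1 and 2, this conflict costs basin hopping $n^{\theta\kappa^2+o(1)}$ local searches. Changing the acceptance rule at a fixed radius does not remove that cost. Adapting the radius of MBH does not remove it from the worst starting point either.

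Local optima smoothing, with the parameters and conventions of Section 3, avoids the conflict although it samples in balls of a single radius. It accumulates many small displacements between records.

We do not know whether $13/4$ is the best exponent for the smoothing procedure, or whether a similar bound holds with the bandwidth $rK^{-1/n}$. The lower bound does not cover methods that learn the scaling, or that combine several radii with non-monotonic acceptance.
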